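# No Computable Atomic-Head Normalisation Exactly Preserves Restricted Chase Termination: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential rules can be rewritten so that every head is a single atom, but the rewriting may change whether the restricted chase terminates. A theorem of Carral, Larroque, Mugnier and Thomazo says that this is unavoidable: no computable map into atomic-head rule sets preserves both termination and non-termination. Here, termination means that all fair derivations from all factbases are finite. We give a short proof that relies only on König's lemma and textbook computability theory. Its core is a rule set with two fixed non-Datalog rules, which terminates exactly when a given recursively enumerable relation is well-founded. The same construction yields the known $\Pi^1_1$-hardness of this termination problem.

## 1 Introduction

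Existential rules extend Datalog by allowing rule heads to assert the existence of new individuals. The *restricted chase* reasons with such rules by repairing violations one at a time, subject to a *fairness* condition: no violation may be ignored forever. We say that a rule set *terminates* if every fair derivation from every factbase is finite.

Many results on existential rules assume that heads are atomic. Carral et al. (2022) examined how the usual ways of enforcing this assumption affect the chase. Their study culminates in an impossibility result (their Theorem 43): no computable function turns arbitrary rule sets into atomic-head ones with the same termination status. Their strategy, which we keep, is to show that termination is strictly harder for arbitrary rules than for atomic-head rules.

The upper bound rests on the Fairness Theorem of Gogacz, Marcinkowski and Pieris (2020), by which fairness can be ignored when heads are atomic. Most of the work lies in the lower bound. Carral et al. (2022) generate input tapes of all lengths and simulate a Turing machine on each. Their two bounds concern a *fixed* factbase, whereas the theorem quantifies over *all* factbases, and the passage from one to the other is not given there. It is not automatic, since an arbitrary factbase may contain malformed or cyclic machine configurations.

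Carral et al. (2025) later proved that termination on all factbases is $\Pi^1_1$-complete. They first analyse a Turing machine simulation on a well-formed factbase, and then treat arbitrary factbases in a separate step. Combining their result with the Fairness Theorem is the only complete earlier proof that we know of.

**Contributions.** We prove the theorem for all factbases with a smaller construction and a short correctness argument (see Table 1).

| Construction | Machine | Non-Datalog rule schemes | Arbitrary factbases |
|---|---|---|---|
| Carral et al. (2022), Section 7 | Turing | 10 | not treated |
| Carral et al. (2025), Section 4 | Turing | 7 | separate step (their Section 5) |
| This paper | counter | 2, independent of the machine | no extra step |

*Table 1: Constructions used for the lower bound.*

The idea is to cut the chase into *blocks*. A block is a path of fresh terms, on which Datalog rules run a counter machine from its initial state. A successful run may open a new block, and passes it a single number. An infinite fair derivation contains an infinite line of blocks, each opened from the previous one. From the second block on, the machine only reads terms that the chase itself created, so we never have to analyse what it does on the input factbase. The numbers passed along form an infinite descending chain in the relation that the machine computes.

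Section 3 proves the upper bound, including the Fairness Theorem. Section 4 presents the reduction, and Section 5 derives the theorem.

Several ingredients are borrowed. The *emergency brake* is due to Krötzsch, Marx and Rudolph (2019), and our rules (grow) and (brake) are a trimmed form of its use by Carral et al. (2022). Creating an unbounded succession of brakes is an idea of Carral et al. (2025). Gogacz and Marcinkowski (2014) already let a Datalog simulation of a counter machine, restarted for each new term, decide whether the chase continues; see also Larroque and Manière (2026). Our contribution is the reduction from well-foundedness through isolated blocks.

## 2 Preliminaries

**Rules.** A *term* is a constant or a variable, and a *factbase* is a finite set of atoms. A *rule* has the form $B \to \exists \vec z.\,H$, where the *body* $B$ and the *head* $H$ are finite non-empty conjunctions of atoms, possibly with constants. The variables of $H$ that do not occur in $B$ are exactly $\vec z$, and the others form the *frontier*. A rule is *Datalog* if $\vec z$ is empty, and *atomic-head* if $H$ is one atom. Rule sets are finite. A *knowledge base* (KB) is a pair $\langle \mathcal R, F\rangle$ of a rule set and a factbase.

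**The chase.** A *trigger* on $F$ is a pair $t=\langle R,\pi\rangle$, where $R = B \to \exists \vec z.\,H$ is a rule and $\pi$ maps the variables of $B$ to terms so that $\pi(B)\subseteq F$. The set $\mathsf{output}(t)$ is obtained from $\pi(H)$ by replacing each $z\in\vec z$ with a fresh variable $z_t$, determined by $z$ and $t$. The trigger is *applicable* on $F$ if no extension of $\pi$ maps $H$ into $F$. A trigger on $F$ that is not applicable remains so on every superset of $F$.

**Definition 1.** A (restricted) *derivation* from $\langle \mathcal R,F\rangle$ is a finite or infinite sequence $F=F_0,F_1,\dots$ with $F_i=F_{i-1}\cup\mathsf{output}(t_i)$, where $t_i$ has its rule in $\mathcal R$ and is applicable on $F_{i-1}$. It is *fair* if every trigger with a rule in $\mathcal R$ that is applicable on some $F_i$ is not applicable on some later $F_j$. We write $\mathit{CT}^{\mathbb R}_{\forall\forall}$ for the class of rule sets $\mathcal R$ such that, for every factbase $F$, every fair derivation from $\langle \mathcal R,F\rangle$ is finite.

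**Computability.** A set is in $\Pi^0_2$ if membership can be written as $\forall u\,\exists v\,\varphi$ with $\varphi$ decidable. This class is closed under preimages by computable functions. Let $W_e$ be the $e$-th recursively enumerable (r.e.) subset of $\mathbb N$. The set $\mathit{Fin}=\{e \mid W_e \text{ is finite}\}$ is $\Sigma^0_2$-complete, and hence not in $\Pi^0_2$ (Rogers 1987). A relation $\succ$ on $\mathbb N$ is *well-founded* if there is no infinite chain $n_0\succ n_1\succ\cdots$.

**Definition 2.** A (non-deterministic) *counter machine* $M$ has $k\ge2$ counters over $\mathbb N$, a finite set of states including $q_0$ and $q_f$, and finitely many instructions $(q,\mathit{op},i,q')$. Such an instruction leads from state $q$ to state $q'$, and $\mathit{op}$ is one of the following:

- $\mathit{inc}$ adds one to counter $i$;
- $\mathit{dec}$ requires counter $i$ to be positive and subtracts one from it;
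- $\mathit{zero}$ requires counter $i$ to be zero.

No instruction may increment counter 1. We write $m\succ_M n$ if some run leads from the configuration $(q_0;m,0,\dots,0)$ to a configuration with state $q_f$ and value $n$ in counter 2.

From an index of an r.e. relation $\succ$, one can compute a machine $M$ with ${\succ_M}={\succ}$. Indeed, by the universality of counter programs (Minsky 1967), one can compute a program that halts on $(m,n)$ exactly when $m\succ n$. Let it work on counters $3,\dots,k$, read its input from counters 3 and 4, and halt in $q_f$. Before running it, empty counter 1 into counter 3, then increment counters 2 and 4 together any number of times.

## 3 Termination with Atomic Heads

The next lemma is the Fairness Theorem of Gogacz, Marcinkowski and Pieris (2020), who state it for rules without constants. The finiteness observation that opens the proof is theirs. We use it to insert all missing triggers in one pass.

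**Lemma 3.** *If a KB with atomic-head rules has an infinite derivation, then it has an infinite fair derivation.*

*Proof.* Let $F_0,F_1,\dots$ be an infinite derivation with triggers $t_1,t_2,\dots$, and let $T_j$ be the image of the frontier under $t_j$. No two of these triggers have the same rule and agree on its frontier, since the output of the first would make the second non-applicable. Hence any finite set of terms includes $T_j$ for only finitely many $j$. For an arbitrary trigger $s$, let $d(s)$ be the largest $j$ such that all terms of $T_j$ occur in $\mathsf{output}(s)$, or $0$ if there is none.

We build a new derivation in rounds $i=1,2,\dots$. In round $i$, first apply $t_i$. Then list the finitely many triggers $s$ on the current factbase with $d(s)\le i$, and apply each in turn if it is still applicable.

We must check that $t_i$ is applicable when round $i$ starts. It is a trigger, because the current factbase includes $F_{i-1}$. If it were not applicable, its head would map to a single atom of that factbase, and this atom would contain all of $T_i$. The atom cannot lie in $F_{i-1}$, on which $t_i$ is applicable. So it is the output of a trigger $s$ listed in an earlier round, which gives $i\le d(s)\le i-1$, a contradiction.

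The new derivation is therefore infinite. It is fair because every trigger that appears is listed in all sufficiently late rounds. ∎

**Proposition 4.** *The set of atomic-head rule sets in $\mathit{CT}^{\mathbb R}_{\forall\forall}$ is in $\Pi^0_2$.*

*Proof.* By Lemma 3, an atomic-head rule set $\mathcal R$ is in $\mathit{CT}^{\mathbb R}_{\forall\forall}$ iff no KB $\langle\mathcal R,F\rangle$ has an infinite derivation. The finite derivations from a KB form a finitely branching tree. By König's lemma, the condition is thus equivalent to the following: for every $F$, there is an $\ell$ such that no derivation from $\langle \mathcal R,F\rangle$ has $\ell$ steps. Given $\mathcal R$, $F$ and $\ell$, this last property is decidable. ∎

## 4 From Well-Foundedness to Termination

Fix a counter machine $M$ with $k$ counters. The rule set $\mathcal R_M$ uses a unary predicate $\mathsf{Real}$, binary predicates $\mathsf N$ (*next*) and $\mathsf L$ (*link*), and a $k$-ary predicate $q$ for each state $q$. It has three *control rules*, which do not depend on $M$:

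$$
\begin{aligned}
\mathsf{Real}(x)\wedge \mathsf N(x,w)\wedge \mathsf N(w,w)&\to\exists y.\ \mathsf N(x,y)\wedge \mathsf{Real}(y)\wedge \mathsf N(y,w) &&\text{(grow)}\\
\mathsf{Real}(x)\wedge \mathsf L(x,w)\wedge \mathsf N(w,w)&\to\exists y,v.\ \mathsf L(x,y)\wedge \mathsf{Real}(y)\wedge \mathsf N(y,v)\wedge \mathsf N(v,v) &&\text{(spawn)}\\
\mathsf N(w,w)&\to \mathsf{Real}(w) &&\text{(brake)}
\end{aligned}
$$

The remaining rules are the *machine rules*, all of which are Datalog. Below, $\vec c=c_1,\dots,c_k$, and $\vec c\,[i/d]$ is $\vec c$ with $c_i$ replaced by $d$. Each instruction $(q,\mathit{op},i,q')$ contributes one rule, of the form named $\mathit{op}$.

$$
\begin{aligned}
\mathsf L(x,y)\wedge \mathsf{Real}(y)&\to q_0(x,y,\dots,y) &&\text{(start)}\\
q(\vec c)\wedge \mathsf N(c_i,d)\wedge \mathsf{Real}(d)&\to q'(\vec c\,[i/d]) &&\text{(inc)}\\
q(\vec c)\wedge \mathsf N(d,c_i)&\to q'(\vec c\,[i/d]) &&\text{(dec)}\\
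q(\vec c)\wedge \mathsf L(d,c_i)&\to q'(\vec c) &&\text{(zero)}\\
q_f(\vec c)\wedge \mathsf N(c_2,w)\wedge \mathsf N(w,w)&\to \mathsf L(c_2,w) &&\text{(end)}
\end{aligned}
$$

At a given point of a derivation, a term $u$ is *real* if $\mathsf{Real}(u)$ is present, and a *loop* if $\mathsf N(u,u)$ is present. A trigger of a control rule *uses* the loop to which it maps $w$.

**Lemma 5.** *A trigger that uses a real loop is not applicable.*

*Proof.* Map the existential variables, if any, to that loop. ∎

**Example.** From $\{\mathsf{Real}(a),\mathsf N(a,b),\mathsf N(b,b)\}$, rule (grow) can build an arbitrarily long path starting at $a$. However, fairness eventually forces (brake) to make $b$ real, and then the path stops growing. So Lemma 3 fails for general heads. To continue forever, a fair derivation must keep obtaining new loops from (spawn).

### 4.1 Blocks

In this subsection, we consider any derivation from $\langle\mathcal R_M,F\rangle$, fair or not, with $F$ arbitrary.

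**Definition 6.** Each application of (spawn) opens a *block*. Its *input* is the image of $x$, and its *brake* is the term created for $v$. Its *cells* are the term created for $y$ and the terms later created by applications of (grow) that use this brake. We number the cells $a_0,a_1,\dots$ in order of creation, and call $\mathsf{val}(a_j)=j$ the *value* of $a_j$. The *terms of the block* are its cells and its brake.

Cells are real from their creation, and no term of a block occurs in $F$.

**Lemma 7.** *At any point, a block with input $x$, brake $b$ and cells $a_0,\dots,a_\ell$ satisfies the following.*

*(i) The $\mathsf N$-atoms that mention a term of the block are exactly $\mathsf N(a_j,a_{j+1})$ for $j<\ell$, $\mathsf N(a_j,b)$ for $j\le \ell$, and $\mathsf N(b,b)$.*

*(ii) Apart from $\mathsf L(x,a_0)$, every $\mathsf L$-atom whose second argument is a term of the block was produced by (end), and has the form $\mathsf L(c,b)$ with $c$ a term of the block.*

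*Proof.* Item (i) holds when the block is opened. Later applications of (spawn) add $\mathsf N$-atoms on fresh terms only. Suppose that (grow) adds an $\mathsf N$-atom mentioning a term of the block. Then it was applied to atoms $\mathsf{Real}(u)$, $\mathsf N(u,w)$ and $\mathsf N(w,w)$ with $u$ or $w$ in the block. By (i), $u$ is in the block and $w=b$. By Lemma 5, $b$ is not real, so $u$ is a cell $a_j$. Moreover $j=\ell$, since otherwise $a_{j+1}$ would satisfy the head. The application thus appends $a_{\ell+1}$ and preserves (i).

For (ii), only (spawn) and (end) produce $\mathsf L$-atoms. Those produced by (spawn) point to the first cell of the block being opened. Those produced by (end) have the stated form by (i). ∎

As long as its brake is not real, a block whose input is a cell simulates $M$ faithfully.

**Lemma 8.** *Consider a block whose input is a cell of value $m$, at a point where its brake $b$ is not real. If $\mathsf L(c,b)$ is present, then $c$ is a cell and $m\succ_M\mathsf{val}(c)$.*

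*Proof.* We claim that every atom $q(\vec c)$ present at this point, with $c_2$ in the block, has the following properties:

- $c_1$ is a cell of some block, and $c_2,\dots,c_k$ are cells of this block;
- $M$ can reach $(q;\mathsf{val}(c_1),\dots,\mathsf{val}(c_k))$ from $(q_0;m,0,\dots,0)$.

Such an atom is not in $F$, and we argue by induction on the step that produced it.

If it was produced by (start), then $\mathsf L(c_1,c_2)$ is present and $c_2$ is real, so $c_2\neq b$. By Lemma 7(ii), $c_1$ is the input and $c_2=\dots=c_k=a_0$, as required.

Otherwise, it was produced from an earlier state atom by (inc), (dec) or (zero). The second argument of that earlier atom is equal or $\mathsf N$-adjacent to $c_2$, so it lies in the block by Lemma 7(i), and the induction hypothesis applies. It remains to see that the rule acts on values as its instruction does.

- For (inc), we have $i\ge2$, so the $i$-th argument is a cell of this block. Since $b$ is not real, its only possible real $\mathsf N$-successor is the next cell.
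- For (dec), in any block, a cell has an $\mathsf N$-predecessor only if its value is positive, and this predecessor is the previous cell.
- For (zero), in any block, a cell has an $\mathsf L$-predecessor only if its value is $0$.

This proves the claim. By Lemma 7(ii), $c$ is in the block and $\mathsf L(c,b)$ was produced by (end) from an atom $q_f(\vec c)$ with $c_2=c$. Applying the claim to that atom gives the lemma. ∎

### 4.2 Correctness of the Reduction

**Lemma 9.** *If some KB $\langle\mathcal R_M,F\rangle$ has an infinite fair derivation, then $\succ_M$ is not well-founded.*

*Proof.* By fairness and (brake), every loop eventually becomes real. By Lemma 5, each loop is therefore used by only finitely many applications. So there are infinitely many loops: otherwise only finitely many terms would be created, and the derivation would be finite, as each step adds a new atom.

Every loop is either a loop of $F$ or the brake of a block. Define the *parent* of a brake as the loop used by the application of (spawn) that created it. The loops then form an infinite, finitely branching forest with finitely many roots. By König's lemma, it has an infinite branch $b_0,b_1,\dots$.

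Let $x_i$ be the input of the block of $b_{i+1}$. Just before that block is opened, $\mathsf L(x_i,b_i)$ is present, $x_i$ is real, and $b_i$ is not real by Lemma 5. For $i\ge1$, Lemma 7(ii) places $x_i$ in the block of $b_i$, and $x_i$ is a cell because it is real. For $i\ge2$, the input $x_{i-1}$ of the block of $b_i$ is thus a cell, and Lemma 8 applies. We obtain
$$\mathsf{val}(x_1)\succ_M\mathsf{val}(x_2)\succ_M\mathsf{val}(x_3)\succ_M\cdots. \qquad ∎$$

For the converse, we use the following factbases, whose terms are distinct constants:
$$G_n=\{\mathsf L(g,g_0),\ \mathsf{Real}(g_n),\ \mathsf L(g_n,b_0),\ \mathsf N(b_0,b_0)\}\cup\{\mathsf N(g_j,g_{j+1})\mid 0\le j<n\}.$$

**Lemma 10.** *If $n_0\succ_M n_1\succ_M\cdots$ is an infinite chain, then $\langle\mathcal R_M,G_{n_0}\rangle$ has an infinite fair derivation.*

*Proof.* We proceed in rounds $i=0,1,\dots$. When round $i$ starts, there are terms $x_i$ and $b_i$ such that:

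- (a) $b_i$ is the only loop that is not real;
- (b) $x_i$ is real, and $b_i$ is its only $\mathsf L$-successor;
- (c) $x_i$ ends an $\mathsf N$-path of length $n_i$ whose first term has an $\mathsf L$-predecessor.

This holds initially with $x_0=g_{n_0}$. For round $i$, fix a run of $M$ witnessing $n_i\succ_M n_{i+1}$ and do the following.

1. Apply (spawn) to $x_i$ and $b_i$. It is applicable because $x_i$ has no real $\mathsf L$-successor. Call the new brake $b_{i+1}$.
2. Apply (brake) to $b_i$.
3. Repeatedly apply (grow) to the last cell of the new block, until every counter value in the run is the value of one of its cells. Each trigger is applicable because, by Lemma 7(i), the only $\mathsf N$-successor of the last cell is $b_{i+1}$, which is not real.
4. Apply the machine rules exhaustively. This takes finitely many steps, since they are Datalog.

In Step 4, (start) yields $q_0(x_i,a_0,\dots,a_0)$, where $a_0$ is the first new cell. Rules (inc), (dec) and (zero) then replay the run. Counter 1 moves backwards along the path given by (c), and the other counters move along the new cells. Finally, (end) yields $\mathsf L(x_{i+1},b_{i+1})$, where $x_{i+1}$ is the new cell of value $n_{i+1}$.

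Conditions (a) and (c) now hold for $i+1$. So does (b): every $\mathsf L$-atom leaving the cell $x_{i+1}$ was produced by (end), and so points to $b_{i+1}$ by Lemma 7(i).

The resulting derivation is infinite. No trigger of a machine rule is applicable at the end of a round. Every trigger of a control rule uses some $b_i$, and by Lemma 5 it is not applicable after round $i$. Hence the derivation is fair. ∎

Lemmas 9 and 10 together give the following.

**Proposition 11.** *For every counter machine $M$, we have $\mathcal R_M\in\mathit{CT}^{\mathbb R}_{\forall\forall}$ iff $\succ_M$ is well-founded.*

## 5 No Exact Normalisation into Atomic Heads

**Theorem 12** (Carral et al. 2022, Theorem 43). *There is no computable function $f$ from rule sets to atomic-head rule sets such that, for every rule set $\mathcal R$, we have $\mathcal R\in\mathit{CT}^{\mathbb R}_{\forall\forall}$ iff $f(\mathcal R)\in\mathit{CT}^{\mathbb R}_{\forall\forall}$.*

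*Proof.* Given $e$, compute a counter machine $M_e$ such that $m\succ_{M_e}n$ iff $m<n$ and $n\in W_e$. This relation is well-founded iff $W_e$ is finite. If $f$ existed, Proposition 11 would give
$$e\in\mathit{Fin}\iff \mathcal R_{M_e}\in\mathit{CT}^{\mathbb R}_{\forall\forall}\iff f(\mathcal R_{M_e})\in\mathit{CT}^{\mathbb R}_{\forall\forall}.$$
By Proposition 4, $\mathit{Fin}$ would then be in $\Pi^0_2$, a contradiction. ∎

The proof also covers the fixed-factbase setting in which Carral et al. (2022) argue. If $W_e$ is infinite, then $\succ_{M_e}$ has an infinite chain starting at $0$. By Lemmas 9 and 10, all fair derivations from $\langle\mathcal R_{M_e},G_0\rangle$ are thus finite iff $e\in\mathit{Fin}$. For atomic-head rules, termination on a fixed factbase is r.e., by the proof of Proposition 4. So Theorem 12 also holds with termination on the four-atom factbase $G_0$ in place of $\mathit{CT}^{\mathbb R}_{\forall\forall}$.

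Finally, well-foundedness of an r.e. relation given by an index is $\Pi^1_1$-hard (Rogers 1987, Chapter 16). Proposition 11 therefore reproves the lower bound of Carral et al. (2025) for rule sets.

**Corollary 13.** *The class $\mathit{CT}^{\mathbb R}_{\forall\forall}$ is $\Pi^1_1$-hard, even for constant-free rule sets in which all rules other than (grow) and (spawn) are atomic-head Datalog rules.*

## 6 Conclusion

With atomic heads, fairness has no effect on restricted chase termination, which is then a $\Pi^0_2$ property. Two fixed rules with larger heads, added to Datalog, already let fairness express well-foundedness. Because each block computes on fresh terms and inherits only one number, the reduction handles all factbases at once.

Like the original theorem, Theorem 12 concerns functions that preserve both termination and non-termination. We do not address the question, left open by Carral et al. (2022), of whether a computable, entailment-preserving normalisation into atomic heads can preserve termination alone.
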